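# The Oracle Complexity of Minimax-Regret Policy Learning from Multiple Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a policy optimization oracle are needed to approximate the minimax regret over a set Λ of mixtures of $k$ data sources. We answer this for every Λ, up to a factor arbitrarily close to two in the approximation ratio and a factor polynomial in $k$ in the number of calls. The answer is a geometric quantity, the size of the smallest dominating subset of Λ. The lower bound holds with two actions and known distributions, for arbitrary oracle queries and arbitrary output policies. With polynomially many calls, the optimal ratio is $\Theta(\sqrt k)$ for the worst Λ. It is $\Theta(k^{1/4})$, $\Theta(\log k/\log\log k)$ and $\Theta(1)$ for $\chi^2$, Kullback–Leibler and total variation balls. When the output must be a single policy from the class, we determine the optimal ratio exactly for every Λ, and one oracle call attains it.

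## 1 INTRODUCTION

Decision policies are often learned from logged data collected at several sites and then deployed on a population whose composition is unknown. Carranza and Athey (2025) model this population as a mixture of the sources, with weights in a given set Λ, and seek the policy with the smallest worst-case regret. Their algorithm, EG-OPO, accesses the policy class through an offline policy optimization (OPO) oracle. This allows existing single-source software to be reused.

EG-OPO calls the oracle at every point of a cover of Λ. For divergence balls and other common choices, the cover is exponentially large in the number of sources. The difficulty is specific to regret. The worst-case value of a policy is a minimum of functions linear in the weights, so no-regret dynamics can optimize it over any convex Λ. Regret also involves the best attainable value, which is convex in the weights, so the adversary must maximize a convex function. How much robustness can be obtained with a feasible number of oracle calls?

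In this work, we answer this question for every Λ. It suffices to train on a *dominating set*: a subset of Λ on which each nonnegative affine function attains a fixed fraction of its maximum. Such a set can be exponentially smaller than a cover. Our main theorem shows that the converse also holds: if any algorithm approximates the minimax regret with few calls, then a small dominating set exists. We also find the exact optimal ratio for single in-class policies, characterize when an additive guarantee is feasible, and evaluate the results for standard weight sets (Table 1).

## 2 RELATED WORK

*Offline Policy Learning and Multiple Sources.* Athey and Wager (2021) and Zhou et al. (2023) reduce single-source policy learning to maximizing a sum of estimated scores. Mohri et al. (2019) introduced learning against a set of source mixtures. Agarwal and Zhang (2022) minimize worst-case regret over a finite family of distributions at a cost linear in its size, and Carranza and Athey (2025) apply this approach to a cover of Λ. Larsen et al. (2024) show that derandomization in multi-distribution learning can be computationally hard. Hanashiro et al. (2026) study statistical obstacles in that setting. To our knowledge, the oracle complexity of minimax regret has not been characterized as a function of Λ.

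*Min-Max Regret Optimization.* Optimizing for a central scenario gives ratio $k$ for $k$ scenarios (Aissi et al., 2009). It gives ratio 2 for intervals and other centrally symmetric sets (Kasperski and Zieliński, 2006; Conde, 2012; Chassein and Goerigk, 2017). Lemma 1 extends this argument from one scenario to a dominating set. Mastin et al. (2015) study randomized solutions, and Kasperski and Zieliński (2026) prove inapproximability for particular problems with interval costs. Buchheim (2020) rules out exact oracle-polynomial algorithms for robust combinatorial optimization. Hiding an extreme point from an oracle is a classical technique (Bárány and Füredi, 1987).

*Domination in Robust Optimization.* Bertsimas et al. (2011) use Minkowski symmetry to analyze two-stage robust problems. For such problems, Ben-Tal et al. (2020) replace the uncertainty set by a simplex that dominates it coordinatewise. The exponents $1/4$ and $1/2$ already occur in their work, and our dominating set in Theorem 5 is modeled on their simplex. We use the order defined by Λ itself, and our lower bounds apply to all oracle algorithms.

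## 3 PRELIMINARIES

### 3.1 Setting

There are $k\ge2$ sources. Source $s$ has a distribution over a context $X$ and bounded potential rewards $Y(a)$, one for each of finitely many actions. For a possibly stochastic policy $P$, let $Q_s(P)$ be its expected reward in source $s$, and let $Q_\lambda(P)=\sum_s\lambda_sQ_s(P)$.

The valid weights form a nonempty compact convex subset Λ of the simplex. Convexity costs nothing, because regret is convex in λ. We identify $v\in\mathbb R^k$ with the function $v(\lambda)=\langle\lambda,v\rangle$. Every affine function on Λ has this form, and we write $\|v\|=\max_\Lambda|v|$.

### 3.2 Objective

Let Π be a finite class of deterministic policies, and let $\Delta(\Pi)$ be the set of their mixtures.

**Definition 1 (Regret).** For $\lambda\in\Lambda$ and $S\subseteq\Lambda$, let
$$V(\lambda)=\max_{\pi\in\Pi}Q_\lambda(\pi),\qquad R_\lambda(P)=V(\lambda)-Q_\lambda(P),\qquad R_S(P)=\max_{\lambda\in S}R_\lambda(P).$$
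The minimax regrets over mixtures and over single policies are
$$R^*=\min_{P\in\Delta(\Pi)}R_\Lambda(P)\ \le\ R^\circ=\min_{\pi\in\Pi}R_\Lambda(\pi).$$

### 3.3 Oracle Model

**Definition 2 (OPO Oracle).** Given a real score for each action at finitely many contexts, the oracle returns a policy in Π with the largest total score.

An *instance* consists of source distributions on a finite context set, a class Π, and an oracle for Π. An algorithm knows Λ and the distributions, but sees Π only through the oracle. It may randomize, submit any scores adaptively, and compute without limit between calls. Unless stated otherwise, it may output any stochastic policy $\hat P$, including one outside $\Delta(\Pi)$.

**Definition 3 (Oracle Complexity).** An algorithm has *ratio* $c\ge1$ if $\mathbb E R_\Lambda(\hat P)\le cR^\circ$ on every instance. Let $N(\Lambda,c)$ be the least worst-case number of calls among such algorithms.

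These conventions favor the algorithm, so our lower bounds also apply to learning from data. Our own algorithm is deterministic, outputs a member of $\Delta(\Pi)$, and competes with the smaller benchmark $R^*$. Ratios do not change when rewards are rescaled.

## 4 APPROACH

**Definition 4 (Domination Number).** A finite set $S\subseteq\Lambda$ *β-dominates* Λ if
$$\max_\Lambda u\le\beta\max_Su\qquad\text{for every affine function }u\ge0\text{ on }\Lambda.$$
The least size of such a set is $D(\Lambda,\beta)$. The least β with $D(\Lambda,\beta)=1$ is $\beta_1(\Lambda)$.

A point $\lambda_0$ β-dominates exactly when $\Lambda-\lambda_0\subseteq-(\beta-1)(\Lambda-\lambda_0)$. To see this, apply the definition to $v-\min_\Lambda v$ and compare support functions. Thus $\beta_1-1$ is the Minkowski asymmetry of Λ, and an optimal $\lambda_0$ is a *Minkowski center*. The Minkowski–Radon inequality bounds the asymmetry by the dimension, so $\beta_1\le k$.

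Regret is not affine in λ, but it is always within $R^*$ of a nonnegative affine function. Domination therefore transfers a guarantee from $S$ to Λ.

**Lemma 1.** *If $S$ β-dominates Λ, then $R_\Lambda(P)\le\beta\,(R^*+R_S(P))$ for every $P\in\Delta(\Pi)$.*

*Proof.* Let $P^*$ attain $R^*$, and put $u(\lambda)=R^*+Q_\lambda(P^*)-Q_\lambda(P)$. Since $V(\lambda)-R^*\le Q_\lambda(P^*)\le V(\lambda)$,
$$0\le R_\lambda(P)\le u(\lambda)\le R^*+R_\lambda(P).$$
Apply Definition 4 to $u$. ∎

## 5 ALGORITHM

It remains to minimize $R_S$. We use the best-response dynamics of EG-OPO with the variable step sizes of Garg and Könemann (2007), which give a multiplicative guarantee.

**Algorithm 1.** Input: a finite set $S\subseteq\Lambda$ and $\delta\in(0,1]$.

1. Call the oracle to compute $V(\lambda)$ for each $\lambda\in S$. Set $w_\lambda=1$ and $\gamma=\delta/3$.
2. For $t=1,\dots,T=\lceil\gamma^{-2}|S|\log(2|S|)\rceil$:
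   - Call the oracle to find $\pi_t$ maximizing $\sum_{\lambda\in S}w_\lambda Q_\lambda(\pi)$.
   - If $R_S(\pi_t)=0$, return $\pi_t$. Otherwise set $\alpha_t=1/R_S(\pi_t)$.
   - Multiply each $w_\lambda$ by $1+\gamma\alpha_tR_\lambda(\pi_t)$.
3. Return the mixture $\hat P$ with weights proportional to $\alpha_t$.

**Lemma 2.** *Algorithm 1 makes at most $12\delta^{-2}|S|\log(2|S|)$ calls, and*
$$R_S(\hat P)\le(1+\delta)\min_{P\in\Delta(\Pi)}R_S(P).$$

## 6 REGRET AND ORACLE BOUNDS

Proofs for this section are in Appendices B–D.

### 6.1 Characterization of Oracle Complexity

**Theorem 1 (Oracle Complexity).** *For every Λ, $c\ge1$ and $\delta\in(0,1]$,*
$$N\big(\Lambda,(2+\delta)c\big)\le\frac{12}{\delta^2}\,D(\Lambda,c)\log\big(2D(\Lambda,c)\big),$$
$$N(\Lambda,c)+1\ge\frac{\delta\,\big[D(\Lambda,(1+\delta)c)-1\big]}{12\,k\log(18c/\delta)}.$$
*The lower bound holds on instances with two actions and $O(ck^2/\delta^2)$ contexts.*

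Suppose some algorithm attains ratio $c$ with polynomially many calls. Then Algorithm 1, run on a suitable set, attains ratio $(2+\delta)(1+\delta)c$ with polynomially many calls. That set depends only on Λ and the desired ratio. Searching Λ adaptively, using other scores, and leaving the policy class can together gain essentially at most a factor of two.

The upper bound carries over to observational data. Suppose we have $n_s$ independent logged observations from source $s$, with unconfounded actions, known propensities at least $e_0$, and rewards in $[-1,1]$. Put $n=\sum_sn_s$. The skewness of $S$ (Mohri et al., 2019) is $\mathfrak s(S)=\max_{\lambda\in S}n\sum_s\lambda_s^2/n_s$.

**Corollary 1 (Finite-Sample Regret).** *Run Algorithm 1 on a β-dominating set $S$ with inverse propensity weighted value estimates. With probability at least $1-\theta$,*
$$R_\Lambda(\hat P)\le(2+\delta)\beta R^*+\frac{3\beta}{e_0}\sqrt{\frac{2\,\mathfrak s(S)}{n}\log\frac{2|S||\Pi|^2}{\theta}}.$$

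### 6.2 Proof Sketch

The upper bound combines Lemmas 1 and 2. For the lower bound, suppose no small dominating set exists. A covering argument gives a family of nonnegative affine functions, each large somewhere on Λ, of which very few are large at any given λ. We plant a policy whose value is a random member of this family, shifted by a constant, among decoy policies of uniformly low value.

Two obstacles remain. First, a query can assign any scores to the contexts and need not correspond to a mixture. We show by separation that each query tests only one $\lambda\in\Lambda$: every policy that outscores the decoys has high value at that λ. Second, the algorithm could build a good policy outside Π. We choose the rewards so that no policy at all has high value at the average of the planted peaks.

### 6.3 Single Policies

A policymaker may need one member of Π, such as a single decision tree. Here the optimal ratio can be found exactly.

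**Theorem 2 (Single-Policy Threshold).** *Let Λ contain at least two points.*

*(a) One call at a Minkowski center returns $\pi\in\Pi$ with $R_\Lambda(\pi)\le\beta_1R^*$.*

*(b) Suppose an algorithm makes at most $N$ calls and always returns a member $\hat\pi$ of Π. For every $\delta\in(0,1)$, there is an instance with two actions and $O(k^3/\delta+k\log(N+1))$ contexts on which*
$$\mathbb ER_\Lambda(\hat\pi)>(1-\delta)\beta_1R^\circ.$$

*Remark.* Theorem 1 of Carranza and Athey (2025) is stated for the last iterate of EG-OPO, while its proof bounds the average of the iterates. The distinction matters. Take two sources, the full simplex, and three actions with values $(1,0)$, $(0,1)$ and $(0.4,0.4)$ at a single context. The third action has worst-case regret $0.6$, but every best response has worst-case regret $1$. Theorem 2 shows that the single-policy guarantee cannot be restored by any algorithm whose number of calls is subexponential in the number of contexts.

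### 6.4 Additive Guarantees

The same method determines when an arbitrarily small additive error is feasible. Let $H(\Lambda,\epsilon)$ be the least size of a set $S\subseteq\Lambda$ such that every point of Λ is within $\ell_1$ distance ε of the *convex hull* of $S$.

**Theorem 3 (Additive Error).** *Consider instances with rewards in $[-1,1]$. Let $\epsilon\in(0,1]$ and $H=H(\Lambda,\epsilon)$. Regret at most $R^*+3\epsilon$ is attainable with $48\epsilon^{-2}H\log(2H)$ calls. Any algorithm that guarantees expected regret at most $R^\circ+\epsilon^2/100$ with $N$ calls satisfies*
$$N+1\ge\frac{\epsilon\,(H-1)}{25\,k\log(5/\epsilon)}.$$

Thus a sequence of weight sets admits polynomially many calls for every fixed additive error if and only if $H(\Lambda,\epsilon)$ is polynomial in $k$ for every fixed ε.

## 7 EXAMPLES

Proofs for this section are in Appendix E.

### 7.1 Arbitrary Weight Sets

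**Theorem 4 (Worst-Case Ratio).**

*(a) For every Λ, ratio $3\sqrt k$ is attainable with $O(k^2\log k)$ calls.*

*(b) For all integers $k\ge4$ and $m\ge1$, there is a Λ on which every algorithm using $N\le\frac14(k/4)^{m/2}-1$ calls has ratio at least $\sqrt k/(4m+4)$.*

*(c) For $7\le c\le\sqrt k$,*
$$\tfrac14e^{k/(192c^2)}-1\le\max_\Lambda N(\Lambda,c)\le e^{O(kc^{-2}\log c)}.$$

The gap in (b) is large in absolute terms. For fixed $m$ and rewards in $[-1,1]$, the class contains a policy with worst-case regret $O(k^{-1/2})$, while the algorithm's regret is bounded away from zero.

### 7.2 Exchangeable Weight Sets

Let $\varphi(x)$ be the largest weight that Λ can place on a fraction $x$ of the sources:
$$\varphi(x)=\max\Big\{\langle\lambda,y\rangle:\lambda\in\Lambda,\ y\in[0,1]^k,\ \textstyle\sum_sy_s\le xk\Big\}.$$
For integers $1\le\ell\le k$, put $B_\ell=\varphi(\varphi(\ell/k))/\varphi(\ell/k)$.

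**Theorem 5 (Exchangeable Sets).** *Suppose Λ is invariant under permutations of the sources. Suppose also that, for some $\sigma\in(0,1]$, it contains every probability vector with $\max_s|k\lambda_s-1|\le\sigma$. Then:*

*(a) $k\varphi(1/k)\le\beta_1\le2k\varphi(1/k)/\sigma$.*

*(b) Algorithm 1, run on $k$ explicit mixtures, attains ratio $6B_1/\sigma$ with $O(k\log k)$ calls.*

*(c) Every algorithm using $N\le e^\ell/4-1$ calls has ratio at least $B_\ell/12$.*

Since $B_1\le\ell B_\ell$, these bounds determine the best ratio for polynomially many calls within a factor $O(\sigma^{-1}\log k)$. For the sets in Table 1, we obtain matching orders.

**Table 1.** Optimal ratios as $k\to\infty$. Balls have fixed positive radius and are centered at the uniform weights. For capped (CVaR) weights, $\alpha\le1/2$ is fixed and $\alpha k$ is an integer. Constants may depend on the radius and on the degree of the polynomial budget.

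| Weight set Λ | Single policy in Π | Any policy, polynomially many calls |
|---|---|---|
| Full simplex | $k$ | $1+o(1)$ |
| Total variation ball | $\Theta(k)$ | $\Theta(1)$ |
| Kullback–Leibler ball | $\Theta(k/\log k)$ | $\Theta(\log k/\log\log k)$ |
| $\chi^2$ ball | $\Theta(\sqrt k)$ | $\Theta(k^{1/4})$ |
| Capped weights $\lambda_s\le1/(\alpha k)$ | $1/\alpha$ | $1/\alpha-o(1)$ |
| Worst case over Λ | $k$ | $\Theta(\sqrt k)$ |

For the three balls, Algorithm 1 improves substantially on the guarantee of pooling the sources. For capped weights, pooling is asymptotically optimal among all algorithms that make $e^{o(k)}$ calls.

## 8 CONCLUSION

The domination number governs the number of oracle calls needed to approximate minimax regret over source mixtures. It yields an algorithm that is nearly optimal for every weight set, and it shows that the choice of weight set largely determines what can be computed. If the output must be a single policy in the class, training once at a Minkowski center is optimal.

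## References

Agarwal, A. and Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. *COLT*.

Aissi, H., Bazgan, C. and Vanderpooten, D. (2009). Min-max and min-max regret versions of combinatorial optimization problems: a survey. *European J. Oper. Res.*

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*.

Bárány, I. and Füredi, Z. (1987). Computing the volume is difficult. *Discrete Comput. Geom.*

Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*

Ben-Tal, A., El Housni, O. and Goyal, V. (2020). A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Math. Program.*

Bertsimas, D., Goyal, V. and Sun, X. A. (2011). A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Math. Oper. Res.*

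Buchheim, C. (2020). A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization. *Discrete Appl. Math.*

Carranza, A. G. and Athey, S. (2025). Robust offline policy learning with observational data from multiple sources. *AISTATS*. arXiv:2410.08537.

Chassein, A. and Goerigk, M. (2017). Min-max regret problems with ellipsoidal uncertainty sets. arXiv:1606.01180.

Conde, E. (2012). On a constant factor approximation for minmax regret problems using a symmetry point scenario. *European J. Oper. Res.*

Garg, N. and Könemann, J. (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*

Hanashiro, R., Shetty, A. and Jaillet, P. (2026). Is multi-distribution learning as easy as PAC learning: sharp rates with bounded label noise. arXiv:2602.21039.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*

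Kasperski, A. and Zieliński, P. (2006). An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inform. Process. Lett.*

Kasperski, A. and Zieliński, P. (2026). Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*

Larsen, K. G., Montasser, O. and Zhivotovskiy, N. (2024). Derandomizing multi-distribution learning. *NeurIPS*.

Mastin, A., Jaillet, P. and Chin, S. (2015). Randomized minmax regret for combinatorial optimization under uncertainty. *ISAAC*.

Mohri, M., Sivek, G. and Suresh, A. T. (2019). Agnostic federated learning. *ICML*.

Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *J. Comput. Syst. Sci.*

Zhou, Z., Athey, S. and Wager, S. (2023). Offline multi-action policy learning: generalization and optimization. *Oper. Res.*

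## A AUXILIARY RESULTS

We use the bilinear minimax theorem and the following standard facts. The affine functions on Λ form a space of dimension at most $k$.

- **Auerbach's lemma.** This space has a basis $v_1,\dots,v_m$ with $\|v_j\|=1$ in which every coordinate of $u$ has absolute value at most $\|u\|$.
- **Nets.** For $\zeta\le1$, every subset of its unit ball contains a ζ-net of size at most $(3/\zeta)^k$.
- **Kiefer and Wolfowitz (1960).** For a space of continuous functions on Λ of dimension at most $K$, there is a set $S$ of at most $K(K+1)/2$ points such that $\max_\Lambda|f|\le\sqrt K\max_S|f|$ for every $f$ in the space.
- **Hoeffding (1963).** A hypergeometric variable $Z$ with $r$ draws satisfies $\mathbb P(Z-\mathbb EZ\ge z)\le e^{-2z^2/r}$.

For $T\subseteq[k]$, write $y(T)=\sum_{s\in T}y_s$.

**Lemma 3.** *Let $T$ be a uniformly random $j$-subset of $[k]$, let $y\in[0,\tau]^k$, and let $\mu=\mathbb Ey(T)$. For $z\ge0$ and $\delta\in(0,1]$,*
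$$\mathbb P\big(y(T)>2\mu+z\tau\big)\le e^{-z},\qquad\mathbb P\big(y(T)>(1+\delta)\mu\big)\le e^{-\delta^2\mu/(3\tau)}.$$

*Proof.* We have $\mathbb P(I\subseteq T)\le(j/k)^{|I|}$. Expanding the products therefore gives $\mathbb E\prod_{s\in T}(1+c_s)\le\prod_s(1+jc_s/k)$ for $c_s\ge0$. For $t\ge0$, take $c_s=e^{ty_s/\tau}-1\le(e^t-1)y_s/\tau$. Then $\mathbb Ee^{ty(T)/\tau}\le\exp((e^t-1)\mu/\tau)$. Apply Markov's inequality with $t=1$ and with $t=\log(1+\delta)$. ∎

Say that a set $S\subseteq\Lambda$ *hits* a family of functions if each function is positive at some point of $S$.

**Lemma 4.** *Let $U$ be a family of at most $e^K$ functions on Λ, where $K>0$. Suppose no set of at most $M\ge1$ points hits $U$. Then there is a nonempty $W\subseteq U$ such that, at every λ, at most a fraction $K/M$ of $W$ is positive.*

*Proof.* Otherwise $K/M<1$, and we can repeatedly choose a point that hits more than a fraction $K/M$ of the remaining functions. After $M$ steps at most $e^K(1-K/M)^M<1$ remain, a contradiction. ∎

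## B BOUNDING REGRET FROM ABOVE

### B.1 Proof of Lemma 2

The number of calls is at most $|S|+T\le12\delta^{-2}|S|\log(2|S|)$. The regret bound is immediate if the algorithm stops early, so assume it does not. Put
$$r=\min_{P\in\Delta(\Pi)}R_S(P),\qquad A=\sum_t\alpha_t,\qquad M=\max_{\lambda\in S}\sum_t\alpha_tR_\lambda(\pi_t)=A\,R_S(\hat P).$$
In each round the numbers $\alpha_tR_\lambda(\pi_t)$ lie in $[0,1]$, and one of them equals 1. Hence $M\ge T/|S|$, so $\log|S|\le\gamma^2M$.

Because $\pi_t$ is a best response, $\sum_\lambda w_\lambda R_\lambda(\pi_t)\le r\sum_\lambda w_\lambda$. The final total weight is thus at most $|S|e^{\gamma Ar}$. It is at least $(1+\gamma)^M$, since $1+\gamma x\ge(1+\gamma)^x$ on $[0,1]$. Taking logarithms,
$$M(\gamma-\gamma^2/2)\le\gamma^2M+\gamma Ar.$$
Therefore $R_S(\hat P)=M/A\le r/(1-\delta/2)\le(1+\delta)r$. ∎

### B.2 Upper Bounds in Theorems 1–3

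Since $r\le R^*$, Lemmas 1 and 2 give the upper bound in Theorem 1.

Theorem 2(a) is Lemma 1 with $S=\{\lambda_0\}$ and $R_S(\pi)=0$.

For Theorem 3, let $S$ attain $H(\Lambda,\epsilon)$. Regret is convex in λ and 2-Lipschitz in $\ell_1$, so $R_\Lambda\le R_S+2\epsilon$. Apply Lemma 2 with $\delta=\epsilon/2$ and use $R^*\le2$. ∎

### B.3 Proof of Corollary 1

The inverse propensity scores of two policies differ by at most $1/e_0$ on each observation. By Hoeffding's inequality and a union bound, with probability at least $1-\theta$, every value difference between two policies at every $\lambda\in S$ is estimated within
$$\xi=e_0^{-1}\sqrt{2\,\mathfrak s(S)\log(2|S||\Pi|^2/\theta)/n}.$$
On this event, the empirical and true regrets of any $P\in\Delta(\Pi)$ differ by at most ξ on $S$. Applying Lemma 2 to the empirical values gives $R_S(\hat P)\le(1+\delta)(R^*+\xi)+\xi$. Lemma 1 completes the proof. ∎

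## C BOUNDING ORACLE COMPLEXITY FROM BELOW

### C.1 Block Instances

Fix $w_0,\dots,w_m\in\mathbb R^k$ and an even integer $L$. The contexts form $m$ blocks of $L$ points each, and the actions are $0$ and $1$. Put $C_s=\sum_{j\ge1}|w_{js}|$. Source $s$ selects block $j$ with probability $|w_{js}|/C_s$, or arbitrarily if $C_s=0$, and then selects a uniform point of that block. The reward of action $A$ is
$$w_{0s}+C_s\operatorname{sign}(w_{js})(2A-1).$$
Rewards are bounded in absolute value by $\max_s\sum_{j\ge0}|w_{js}|$.

A stochastic policy is a vector $x\in[0,1]^{mL}$ of probabilities of action 1. If $t_j(x)$ is its average on block $j$, then its value, as a function of λ, is
$$Q(x)=w_0+\sum_{j\ge1}(2t_j(x)-1)\,w_j.$$
An oracle query is an affine function $\Gamma(x)$. Put $G=\max_{\lambda\in\Lambda}\sum_{j\ge1}|w_j(\lambda)|$.

**Lemma 5.** *For every $x$ and Γ, there is a deterministic policy π with $\Gamma(\pi)\ge\Gamma(x)$ and $|t_j(\pi)-t_j(x)|\le1/L$ for all $j$. In particular, $\|Q(\pi)-Q(x)\|\le2G/L$.*

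*Proof.* Within each block, move the mass of $x$ to the contexts with the largest coefficients in Γ. At most one fractional coordinate per block remains. Round it in a direction that does not decrease Γ. ∎

### C.2 Hiding a Policy

**Proposition 1.** *Let $a\in(0,2]$, $b>0$ and $\eta\in(0,1]$. Let $W$ be a finite nonempty family of affine functions $q$ with $q\ge-a$ on Λ and $\max_\Lambda q=b$. Suppose that at each $\lambda\in\Lambda$ at most a fraction $p$ of $W$ is positive. Assume also that either*

*(i) $\|q\|\le1$ for every $q\in W$, or*

*(ii) every $q\in W$ is a constant plus a vector in $[-1,1]^k$.*

*Then, for every algorithm making at most $N$ calls, there is a two-action instance with*
$$R^\circ\le\frac{ab}{a+b}+3\eta,\qquad\mathbb ER_\Lambda(\hat P)\ge b\,\big(1-2(N+1)p\big)-\eta.$$
*In case (i) it has $O(k^2/\eta)$ contexts. In case (ii) it has $O(k/\eta)$ contexts and rewards in $[-4,4]$.*

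*Proof.* **Constructing the sources.** Choose $\lambda_q$ with $q(\lambda_q)=b$, and let $\bar\lambda\in\Lambda$ be the average of these points over $q\in W$. Let $v_1,\dots,v_m$ be an Auerbach basis in case (i), and the standard basis in case (ii). Use the block instance with $m+1$ blocks given by
$$w_j=v_j-v_j(\bar\lambda)\mathbf 1\quad(1\le j\le m),\qquad w_{m+1}=\tfrac a2\mathbf 1,\qquad w_0=-\tfrac a2\mathbf 1.$$
In case (i), $G\le2k+1$. In case (ii), $G\le3$ and rewards are bounded by $a+2\le4$. Take the least even $L\ge2G/\eta$.

The value functions of stochastic policies are exactly the functions $z+\sum_{j\le m}c_jw_j$ with $z\in[-a,0]$ and $|c_j|\le1$. Consequently,
$$Q_{\bar\lambda}(x)\le0\qquad\text{for every stochastic policy }x.\tag{1}$$

**Constructing the classes.** The decoy class is
$$\Pi_0=\{\pi\text{ deterministic}:Q_\lambda(\pi)\le2\eta\text{ for all }\lambda\in\Lambda\}.$$
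It contains a policy of value identically zero, because $L$ is even.

Each $q\in W$ can be written as $q(\bar\lambda)+\sum_{j\le m}c_jw_j$ with $|c_j|\le1$. Call $q$ *admissible* if $q(\bar\lambda)\le0$. In that case both $q$ and $\frac b{a+b}q$ are values of stochastic policies. Lemma 5 gives deterministic policies $\pi_q$ and $\pi_q'$ whose values are within η of these two functions. Put $\Pi_q=\Pi_0\cup\{\pi_q,\pi_q'\}$. All oracles break ties by one fixed order that lists $\Pi_0$ first.

For the class $\Pi_q$,
$$0\le V\le\max(q,0)+2\eta,\qquad V(\lambda_q)\ge b-\eta.\tag{2}$$
Since $-a\le q\le b$, we have $\max(q,0)-\frac b{a+b}q\le\frac{ab}{a+b}$. The policy $\pi_q'$ therefore gives the claimed bound on $R^\circ$.

**Reducing a query to one mixture.** Fix a query Γ. Let $F$ be the set of all deterministic policies with $\Gamma(\pi)>\max_{\Pi_0}\Gamma$, and suppose it is nonempty. Every $x\in\operatorname{conv}F$ satisfies $\max_\lambda Q_\lambda(x)>\eta$. Otherwise Lemma 5 would round $x$ to a member of $\Pi_0$ with score at least $\Gamma(x)>\max_{\Pi_0}\Gamma$. By compactness and the minimax theorem, there is a point $\lambda_\Gamma\in\Lambda$ with
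$$Q_{\lambda_\Gamma}(\pi)>\eta\qquad\text{for every }\pi\in F.$$
If $F$ is empty, choose $\lambda_\Gamma$ arbitrarily. The point $\lambda_\Gamma$ does not depend on $q$. If $q$ is admissible and $q(\lambda_\Gamma)\le0$, then neither $\pi_q$ nor $\pi_q'$ lies in $F$. The oracles for $\Pi_q$ and $\Pi_0$ then give the same answer.

**Bounding the algorithm's regret.** Fix the random seed and run the algorithm on $\Pi_0$. Let $x$ be its output. Let $E$ be the set of admissible $q$ with $q(\lambda_\Gamma)\le0$ for every query Γ in this run. At most a fraction $\theta=(N+1)p$ of $W$ lies outside $E$. For $q\in E$, induction over the calls shows that the algorithm also outputs $x$ on $\Pi_q$.

Write $R^q$ for regret relative to $\Pi_q$. We claim that
$$\frac1{|W|}\sum_{q\in E}R^q_\Lambda(x)\ge b(1-2\theta)-\eta.\tag{3}$$
If $Q_\lambda(x)<-b$ for some λ, then $V\ge0$ makes each summand at least $b$, and (3) follows. Otherwise $b-Q_{\lambda_q}(x)\le2b$ for every $q\in W$. By (2), the left side of (3) is then at least
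$$\frac1{|W|}\sum_{q\in W}\big(b-Q_{\lambda_q}(x)\big)-2b\theta-\eta=b-Q_{\bar\lambda}(x)-2b\theta-\eta.$$
Now (1) gives (3).

By (1) and (2), every output has nonnegative worst-case regret on all these instances. If the right side of (3) is positive, averaging over the seed gives an admissible $q$ for which $\Pi_q$ satisfies the proposition. If it is not positive, $\Pi_0$ satisfies the proposition. ∎

### C.3 Lower Bound in Theorem 1

Put $\beta=(1+\delta)c$ and $D=D(\Lambda,\beta)$. We may assume $D\ge2$. Let
$$\mathcal U=\{u\text{ affine}:u\ge0\text{ on }\Lambda,\ \|u\|=1\},\qquad a=\frac1{(1+\delta/2)c},\qquad\zeta=\frac\delta{6c}.$$
Then $a-\zeta\ge1/\beta$ and $1-a\ge1-ca\ge\delta/3$.

Take a ζ-net of $\mathcal U$ of size at most $(18c/\delta)^k$, and consider the functions $u-a$ for $u$ in the net. A set $S$ that hits them has $\max_Su>a-\zeta$ for every $u\in\mathcal U$, so it β-dominates. Hence $D$ is finite, and no $D-1$ points hit these functions. Lemma 4 gives a family satisfying case (i) of Proposition 1 with
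$$b=1-a,\qquad p=\frac{k\log(18c/\delta)}{D-1}.$$
Take $\eta=\delta^2/(72c)$ and put $\theta=(N+1)p$. An algorithm with ratio $c$ must satisfy
$$(1-a)(1-2\theta)-\eta\le ca(1-a)+3c\eta.$$
It follows that
$$2\theta\ge1-ca-\frac{4c\eta}{1-a}\ge\frac\delta3-\frac\delta6.$$
Thus $(N+1)p\ge\delta/12$, as claimed. ∎

### C.4 Lower Bound in Theorem 3

Assume $H\ge2$. By the minimax theorem, Λ is within $\ell_1$ distance ε of $\operatorname{conv}S$ exactly when $\max_\Lambda v\le\max_Sv+\epsilon$ for all $v\in[-1,1]^k$.

Take an $(\epsilon/4)$-net of $[-1,1]^k$ in $\ell_\infty$, of size at most $(5/\epsilon)^k$. For $v$ in the net, put $q=v-\max_\Lambda v+\epsilon/2$. A set hitting these functions satisfies the condition above, so it has at least $H$ points. Lemma 4 gives a family satisfying case (ii) of Proposition 1 with
$$a=2,\qquad b=\epsilon/2,\qquad p=\frac{k\log(5/\epsilon)}{H-1}.$$
Take $\eta=\epsilon^2/200$, put $\theta=(N+1)p$, and divide the rewards by 4. On the resulting instance,
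$$\mathbb ER_\Lambda(\hat P)-R^\circ\ge\frac14\Big(\frac{b^2}{2+b}-2b\theta-4\eta\Big)\ge\frac{\epsilon^2}{50}-\frac{\epsilon\theta}4.$$
This can be at most $\epsilon^2/100$ only if $\theta\ge\epsilon/25$. ∎

## D BOUNDING SINGLE-POLICY REGRET

We prove Theorem 2(b). Put $\eta=\delta/(8k)$.

**Choosing the values.** With $\mathcal U$ as in Appendix C.3, the minimax theorem gives
$$\frac1{\beta_1}=\max_{\lambda\in\Lambda}\min_{u\in\mathcal U}u(\lambda)=\min_{\bar u\in\operatorname{conv}\mathcal U}\max_\Lambda\bar u.$$
Write a minimizer as a finite convex combination $\bar u=\sum_i\alpha_iu_i$ with $u_i\in\mathcal U$. Choose an extreme point $\lambda_i$ of Λ with $u_i(\lambda_i)=1$. Since Λ has at least two points, $\lambda_i$ is on its relative boundary. A supporting hyperplane gives an affine function $u_i'\ge0$ on Λ with $u_i'(\lambda_i)=0$ and $\|u_i'\|=2$.

**Constructing the classes.** Use the block instance with $w_0=0$ and $w_j=6v_j$, where $(v_j)$ is an Auerbach basis, and take $L\ge18k/\eta$. Every affine function of norm at most 2 is realized by block averages in $[1/3,2/3]$. Changing each average by at most $3/(2L)$ changes the value by at most η.

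Let $\Pi_0$ consist of all deterministic policies whose value is within η of some $-u_i$ or $-u_i'$. By Lemma 5, it contains a policy near each of these functions.

Let $t^i$ be the block averages realizing $-u_i$. Choose $|e_j|\le1/(2L)$ so that, with $n_{ij}=L(t^i_j+e_j)$, the number $n_j=\sum_i\alpha_in_{ij}$ is an integer. All $n_{ij}$ lie in $[L/4,3L/4]$. Let $\pi^*$ take action 1 on a uniformly random $n_j$-subset of each block $j$. Put $\Pi=\Pi_0\cup\{\pi^*\}$, with ties broken by a fixed order that lists $\Pi_0$ first.

**Comparing regrets.** We have $V\le\eta$ and $\|Q(\pi^*)+\bar u\|\le\eta$, so $R^\circ\le1/\beta_1+2\eta$.

Every member of $\Pi_0$ has worst-case regret at least $1-2\eta$. A policy near $-u_i$ loses this much to a policy near $-u_i'$ at $\lambda_i$. A policy near $-u_i'$ loses this much to a policy near $-u_i$ at a maximizer of $u_i'$.

**Hiding $\pi^*$ from a query.** Fix Γ, and order each block by decreasing coefficient in Γ. Let $x^i$ be the stochastic policy that fills block $j$ in this order up to total mass $n_{ij}$. Lemma 5 rounds $x^i$ to a member of $\Pi_0$, so $\Gamma(x^i)\le\max_{\Pi_0}\Gamma$.

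The mass of $\sum_i\alpha_ix^i$ on the first $r$ points of block $j$ is
$$F_j(r)=\sum_i\alpha_i\min(r,n_{ij}).$$
Let $Z_j(r)$ be the corresponding mass of $\pi^*$. If $r\le L/4$ or $r\ge3L/4$, then $F_j(r)=\min(r,n_j)\ge Z_j(r)$.

On $[L/4,3L/4]$, the function $F_j(r)-rn_j/L$ is concave. It is at least $L/16$ at both endpoints, and hence throughout. Since $Z_j(r)$ is hypergeometric with mean $rn_j/L$,
$$\mathbb P\big(Z_j(r)>F_j(r)\big)\le e^{-L/128}.$$
Thus $Z_j(r)\le F_j(r)$ for all $j$ and $r$, except with probability $kLe^{-L/128}$. Also $Z_j(L)=F_j(L)$. Summation by parts then gives
$$\Gamma(\pi^*)\le\sum_i\alpha_i\Gamma(x^i)\le\max_{\Pi_0}\Gamma.$$

**Combining results.** Run the algorithm on $\Pi_0$. Its queries in this run are independent of $\pi^*$. Except with probability $\theta=NkLe^{-L/128}$, its run on Π is identical, and so it returns a member of $\Pi_0$. A choice $L=O(k^2/\delta+\log(N+1))$ ensures both $L\ge18k/\eta$ and $\theta\le\delta/4$.

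For some fixed $\pi^*$, the expected regret is therefore at least $(1-\theta)(1-2\eta)$. Since $\beta_1\le k$,
$$\frac{(1-\theta)(1-2\eta)}{1/\beta_1+2\eta}\ge\beta_1(1-\theta-2\eta-2\eta\beta_1)>(1-\delta)\beta_1.\qquad∎$$

## E EVALUATING THE EXAMPLES

**Lemma 6.** *Let $T$ be uniform on a family of subsets of $[k]$, each with $\max_\Lambda\lambda(T)=h$. Suppose $a>0$ and $\mathbb P(\lambda(T)>a)\le p$ for every $\lambda\in\Lambda$. Then every algorithm making at most $N$ calls has ratio at least $(1-2(N+1)p)\,h/a$.*

*Proof.* Ratios are at least 1, so assume $a<h$. Apply case (ii) of Proposition 1 to $q(\lambda)=\lambda(T)-a$, with $b=h-a$, and let $\eta\to0$. ∎

### E.1 The Simplex and Capped Weights

For any Λ and any $\lambda_0$, some coordinate of $\lambda_0$ is at most $1/k$. If Λ is permutation invariant, testing Definition 4 on that coordinate gives
$$\beta_1\ge k\varphi(1/k).\tag{4}$$
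For the simplex this yields $\beta_1=k$. Running Algorithm 1 on its vertices gives ratio $1+\delta$, because regret is convex in λ.

Now let $\Lambda=\{\lambda:\lambda_s\le1/(\alpha k)\}$, where $\alpha\le1/2$ and $\alpha k$ is a positive integer. For $\lambda\in\Lambda$, the vector $(\mathbf 1/k-\alpha\lambda)/(1-\alpha)$ also lies in Λ. Hence $u(\mathbf 1/k)\ge\alpha u(\lambda)$ whenever $u\ge0$ on Λ. Together with (4), this gives $\beta_1=1/\alpha$, attained by pooling with equal weights.

Take $T$ uniform among subsets of size $\alpha k$, so that $h=1$. By Lemmas 3 and 6, for every $\delta\in(0,1]$, an algorithm with $N$ calls has ratio at least
$$\frac{1-2(N+1)e^{-\delta^2\alpha^2k/3}}{(1+\delta)\alpha}.\tag{5}$$
If $N=e^{o(k)}$, letting δ tend to zero slowly gives $1/\alpha-o(1)$.

### E.2 Proof of Theorem 4

**Upper bounds.** We use tensor powers, as in Barvinok (2014). Homogeneous polynomials of degree $m$ in $k$ variables form a space of dimension
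$$K=\binom{k+m-1}{m}\le\big(e(1+k/m)\big)^m.$$
Applying the Kiefer–Wolfowitz theorem to the functions $u^m$ gives $D(\Lambda,K^{1/(2m)})\le K^2$. Part (a) follows from Theorem 1 with $m=1$ and $\delta=1$.

For (c), take $m=\lceil18ek/c^2\rceil$. Since $c\ge7$, we have $e(1+k/m)\le c^2/9$. Hence $3K^{1/(2m)}\le c$ and $\log K=O(kc^{-2}\log c)$, and Theorem 1 applies again.

**Lower bound in (b).** We use the polynomial design of Nisan and Wigderson (1994). Choose a prime $r$ with $\sqrt k/2\le r\le\sqrt k$. The claim is trivial unless $m+1<r$.

Identify $r^2$ of the sources with $\mathbb F_r^2$. For each of the $r^{m+1}$ polynomials $f$ of degree at most $m$, let $T_f$ be its graph and let $\lambda^f$ be uniform on $T_f$. Put $\Lambda=\operatorname{conv}\{\lambda^f\}$. Distinct graphs share at most $m$ points, so a mixture $\lambda=\sum_f\alpha_f\lambda^f$ satisfies
$$\lambda(T_f)\le\alpha_f+m/r.$$
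This exceeds $a=(m+1)/r$ for fewer than $r$ polynomials. Lemma 6 applies with $h=1$ and $p=r^{-m}$. If $N+1\le r^m/4$, the ratio is at least $r/(2m+2)$, which proves (b).

For fixed $m$, taking $\eta=1/k$ in Proposition 1 gives $R^\circ=O(k^{-1/2})$ and expected regret $\Omega(1)$, as stated after the theorem.

**Lower bound in (c).** Use capped weights with $\alpha=\lfloor k/(4c)\rfloor/k$, which lies in $[1/(8c),1/(4c)]$. By (5) with $\delta=1$, ratio $c$ requires $(N+1)e^{-\alpha^2k/3}\ge1/4$. ∎

### E.3 Proof of Theorem 5

The function φ is nondecreasing, satisfies $\varphi(x)\ge x$ on $[0,1]$, and satisfies $\varphi(Cx)\le C\varphi(x)$ for $C\ge1$. These facts give $B_1\le\ell B_\ell$. By symmetry, $\varphi(j/k)=\max_\Lambda\lambda(T)$ for every $j$-subset $T$. Put $m=\varphi(1/k)$.

**Part (a).** Let $u\in\mathbb R^k$ be nonnegative on Λ, and suppose its coordinate mean satisfies $\bar u\le1$. Note that $\bar u=u(\mathbf 1/k)\ge0$. Put $z_s=\mathbf 1\{u_s<\bar u\}$, with mean $\bar z$. The vector with coordinates $(1+\sigma(z_s-\bar z))/k$ lies in Λ. Evaluating $u$ there gives
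$$\frac\sigma k\sum_s(\bar u-u_s)_+\le\bar u.$$
The positive and negative deviations from $\bar u$ have equal sums, so
$$\frac1k\sum_s(u_s)_+\le1+\frac1\sigma\le\frac2\sigma.\tag{6}$$
Every weight is at most $m$, so $\max_\Lambda u\le2km/\sigma$. Together with (4), this proves (a).

**Part (b).** Let $\lambda^s$ put weight $m$ on source $s$ and spread the rest equally. Averaging over permutations shows that $\lambda^s\in\Lambda$. Write $\lambda^s=te_s+(1-t)\mathbf 1/k$, where $e_s$ is a standard basis vector. Since $m\ge(1+\sigma)/k$, we have $t\ge m-1/k\ge m\sigma/2$.

Suppose $u\ge0$ on Λ and $u(\lambda^s)\le1$ for all $s$. Averaging over $s$ gives $0\le\bar u\le1$, and therefore $u_s\le1/t\le2/(m\sigma)$. By (6), the vector $y=(m\sigma/2)u_+$ lies in $[0,1]^k$ and has mean at most $m$. Hence
$$\max_\Lambda u\le\frac{2\varphi(m)}{m\sigma}=\frac{2B_1}\sigma.$$
So $\{\lambda^1,\dots,\lambda^k\}$ is a $(2B_1/\sigma)$-dominating set. Apply Lemmas 1 and 2 with $\delta=1$.

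**Part (c).** Put $x=\varphi(\ell/k)\ge1/k$, and take $T$ uniform among subsets of size $\lceil xk\rceil\le2xk$. Then $h\ge\varphi(x)$.

For any $\lambda\in\Lambda$, the $\ell$ largest coordinates sum to at most $x$, and each remaining coordinate is at most $x/\ell$. Applying Lemma 3 to the remaining coordinates gives $\mathbb P(\lambda(T)>6x)\le e^{-\ell}$. Lemma 6 gives ratio at least $\varphi(x)/(12x)$. ∎

### E.4 Divergence Balls

Fix a radius $\rho>0$. Each of the three balls satisfies the assumptions of Theorem 5 with σ depending only on ρ. Averaging λ within $T$ and within its complement cannot increase its divergence from the uniform weights. So, for $x=j/k$, the value $\varphi(x)$ is the largest $y$ for which the divergence of $\mathrm{Bernoulli}(y)$ from $\mathrm{Bernoulli}(x)$ is at most ρ. Uniformly over $x\in[1/k,1]$, this gives
$$\varphi(x)\asymp1\quad(\text{TV}),\qquad\varphi(x)\asymp\frac1{\log(e/x)}\quad(\text{KL}),\qquad\varphi(x)\asymp\sqrt x\quad(\chi^2).$$
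Theorems 2 and 5, with $\ell=O(\log k)$, now give all the ball entries of Table 1, except that the $\chi^2$ lower bound loses a logarithmic factor. We remove that factor as follows.

Every λ in the $\chi^2$ ball satisfies $\sum_s\lambda_s^2\le(1+\rho)/k$. Take $T$ uniform among subsets of size $\lceil\sqrt k\rceil$, so that $h\asymp k^{-1/4}$. Fix an integer $m\ge1$.

Call a coordinate *heavy* if it exceeds $\tau=1/(\sqrt k\log k)$. There are at most $(1+\rho)\log^2k$ heavy coordinates, and each is at most $\sqrt{(1+\rho)/k}$. The probability that $T$ contains at least $m$ of them is at most
$$\big(2(1+\rho)\log^2k/\sqrt k\big)^m.$$
By Lemma 3, the other coordinates contribute more than $(4+m)/\sqrt k$ to $\lambda(T)$ with probability at most $k^{-m}$.

For large $k$, Lemma 6 therefore applies with $a=(4+m+m\sqrt{1+\rho})/\sqrt k$ and $p=k^{-m/3}$. Given a polynomial budget $N$, choose $m$ so that $(N+1)p\le1/4$ for large $k$. The ratio is then $\Omega(k^{1/4})$. ∎

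## F ADDITIONAL DISCUSSION

### F.1 Limitations & Future Work

Theorem 1 leaves a factor of two in the ratio, and Theorem 3 leaves a quadratic gap in the additive error. We have not closed either gap for general Λ.

The lower bounds concern algorithms that access Π through the oracle. They do not exclude faster methods that use the internal structure of a particular class, such as shallow trees.

The upper bounds count oracle calls. Given a dominating set, the remaining work in Algorithm 1 is polynomial, and the sets used for the simplex, the balls and capped weights are explicit. For an arbitrary Λ, finding a small dominating set is a data-independent geometric problem that may itself be expensive.

Finally, Corollary 1 is not claimed to be statistically optimal. The best joint tradeoff between samples and oracle calls remains to be determined.
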